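\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Catalog-proof indices for music streaming platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A record label can cut songs into shorter tracks and release them under several names without reaching any new listener. We call an index \textit{catalog-proof} if this never pays, as long as no two artists have exactly the same fans. No additive index is catalog-proof. On problems with distinct fan sets, catalog-proofness and a marginal form of additivity characterize the \textit{random-priority index}. We then show that every catalog-proof index bears two costs. First, suppose tastes are independent and an artist reaches each user with probability $p^r$ ($r$ an integer), while $s$ rivals do so with probability $p$. Her expected share, counted where any two fan sets differ in at least two users, is at most $1/\binom{s+r}{r}$. Second, with $n$ artists, $m$ users and fan sets that differ in at least $d\le m/65$ users, one user can in the worst case redirect a number of subscriptions of order $m\min\{1,(\log n)/d\}$. The random-priority index attains the first bound up to the factor $p^r$ as $m$ grows, and the second up to an absolute constant.
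\end{abstract}

\newpage

\section{Introduction}

The method by which a streaming platform divides its subscription revenue affects how music is packaged. Payment per stream encourages shorter songs (e.g., Meyn et al., 2023). Payment per artist encourages pseudonyms. Neither practice has to win a single listener in order to take money from other artists.

Each practice, taken alone, has a remedy. Berganti\~{n}os and Moreno-Ternero (2024) formalize the concern about song length with the axiom of \textit{non-unilateral manipulability}. They use it to characterize the \textit{Shapley index}, which splits each subscription evenly among the artists the subscriber played. But that index rewards pseudonyms (Ghosh et al., 2025). The \textit{pro-rata} and \textit{user-centric} indices are unaffected when a given number of streams is spread over several names, but they reward shorter songs. A right holder, of course, can do both things at once.

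In this paper, we ask whether an index can withstand both, and at what cost. We let a label (any set of artists) replace its artists by any number of new ones, with any stream counts. The only restriction is that the fans of each new artist were all fans of one of the label's old artists. An index is \textit{catalog-proof} if no such move is profitable. We impose this only between problems in which fan sets are distinct, because otherwise no index qualifies. Even so, the axiom excludes every additive index, and with it the three indices above. We obtain three main results.

The first is a characterization. Call the users in random order, and let each one keep, among the artists still standing, those she streamed (if there are any). The \textit{random-priority index} pays each artist in proportion to her chance of being the last one standing. The procedure is well known in other contexts (e.g., Tversky, 1972; Bogomolnaia et al., 2005), and stopping it after the first user yields the Shapley index. We show that, on problems with distinct fan sets, it is the only catalog-proof index satisfying \textit{marginal additivity}, a weakening of the additivity of rewards (Theorem \ref{char}).

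The other two results apply to \textit{all} catalog-proof indices. They assume no additivity, symmetry or anonymity.

The second result says that catalog-proofness forces rewards to concentrate on superstars. Suppose tastes are independent, $s$ stars each reach a user with probability $p$, and a niche artist does so with probability $p^r$, where $r$ is a positive integer. Leave aside realizations in which two fan sets differ in fewer than two users. Then the expected share of the niche artist is at most $1/\binom{s+r}{r}$ (Theorem \ref{star}). For instance, against $s$ stars who each reach half of the users, an artist who reaches a quarter obtains at most $2/s^2$, whereas the Shapley index gives her about $1/(2s)$. With many users, the random-priority index attains the bound up to the factor $p^r$, so the exponent of $s$ is exact.

The third result determines the exposure to click fraud. Consider problems with at most $n$ artists and $m$ users in which any two fan sets differ in at least $d\le m/65$ users. The largest amount that one user can redirect to a group of artists, minimized over catalog-proof indices, is
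\[
\Theta\left(m\min\left\{1,\frac{\log n}{d}\right\}\right),
\]
and the random-priority index attains this order (Theorem \ref{fraud}). The lower bound survives if the platform bans near-duplicate artists. For large $n$ and $d$, it also survives if the platform only wants to keep the gain from repackaging below $99\%$ of total revenue.

We proceed as follows. Section 2 describes the model and Section 3 the random-priority index. Section 4 contains the characterization and Section 5 the two bounds. Section 6 relates the results to earlier work, and Section 7 concludes. The appendix shows that the axioms are independent.

\section{Preliminaries}

The model is that of Berganti\~{n}os and Moreno-Ternero (2023, 2024). There are countably infinite sets of potential artists and users. A \textbf{streaming problem} $P=(N,M,t)$ consists of a set $N$ of $n\geq 1$ artists, a set $M$ of $m\geq 1$ users, and a matrix of non-negative integers, where $t_{ij}$ counts the streams of artist $i$ by user $j$. The fan set of $i$ is $F_i=\{j:t_{ij}>0\}$. The list of $j$ is $L^j=\{i:t_{ij}>0\}$, and it is assumed to be non-empty. Let $\cP$ be the set of problems. If $m\ge2$, let $P^{-j}$ be the problem obtained by deleting user $j$.

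A problem is \textbf{$d$-separated} if $|F_i\,\triangle\, F_{i'}|\ge d$ for any two distinct artists $i,i'$. Let $\cP^d$ be the set of such problems. Thus, $\cP^1$ consists of the problems with distinct fan sets, and deleting a user from a problem in $\cP^2$ leaves a problem in $\cP^1$.

An \textbf{index} $I$ assigns to each problem a non-zero vector $I(P)\in\mathbb{R}^N_+$. Each user pays $1$. The \textbf{share} and the \textbf{reward} of artist $i$ are
\[
x_i(P)=\frac{I_i(P)}{\sum_{i'\in N}I_{i'}(P)}\qquad\text{and}\qquad R_i(P)=m\,x_i(P).
\]
For $S\subset N$, we write $x_S$ and $R_S$ for the sums over $S$. The symbol $\subset$ allows equality. The pro-rata, user-centric and Shapley indices of artist $i$ are, respectively,
\[
\sum_{j\in M}t_{ij},\qquad \sum_{j\in M}\frac{t_{ij}}{\sum_{i'\in N}t_{i'j}},\qquad \sum_{j\in F_i}\frac1{|L^j|}.
\]

We shall refer to the following axioms from the two papers just cited.
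\begin{itemize}
\item \textit{Additivity}: if the users are partitioned into two groups, the index is the sum of the indices of the two subproblems.
\item \textit{Reasonable lower bound}: for each $C\subset M$, the artists in $\bigcup_{j\in C}L^j$ receive at least $|C|$ in total.
\item \textit{Equal global impact of users}: $\sum_i I_i(P^{-j})$ does not depend on $j$.
\item \textit{Symmetry on fans}: $F_i=F_{i'}$ implies $I_i=I_{i'}$.
\item \textit{Order preservation}: $t_{ij}\le t_{i'j}$ for all $j$ implies $I_i\le I_{i'}$.
\item \textit{Non-unilateral manipulability}: $I_i$ does not rise when the only change is that fans of $i$ stream $i$ more.
\item \textit{Click-fraud-proofness}: changing the streams of one user changes no reward by more than $1$.
\end{itemize}

\section{The random-priority index}

Given a problem and an order $(j_1,\dots,j_m)$ of its users, let $A_0=N$ and
\[
A_\ell=\begin{cases}A_{\ell-1}\cap L^{j_\ell}&\text{if this set is non-empty,}\\ A_{\ell-1}&\text{otherwise.}\end{cases}
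\]
Equivalently, give artist $i$ the binary \textit{word} whose $\ell$-th digit is $1$ when $j_\ell\in F_i$. Then $A_\ell$ consists of the artists whose first $\ell$ digits are lexicographically largest. If $P\in\cP^1$, then $A_m$ has a single member, the \textit{winner}.

Let the order be uniformly random. For $1\le q\le m$, define
\[
RP^q_i(P)=m\,\E\left[\frac{\mathbf 1\{i\in A_q\}}{|A_q|}\right],
\]
and set $RP^q(P)=RP^m(P)$ for $q>m$. As $A_1=L^{j_1}$, the index $RP^1$ is the Shapley index. The \textbf{random-priority index} is $RP(P)=RP^m(P)$.\footnote{This is random serial dictatorship with dichotomous preferences (e.g., Bogomolnaia et al., 2005; Aziz et al., 2017). It is also elimination by aspects (Tversky, 1972), with users as equally weighted aspects. Computing it exactly is \#P-complete (Aziz et al., 2013), but averaging over sampled orders gives an unbiased estimate.}

Apart from additivity, it satisfies every axiom in Theorems 1 and 2 of Berganti\~{n}os and Moreno-Ternero (2024).

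\begin{proposition}\label{basic}
The random-priority index satisfies reasonable lower bound, equal global impact of users, symmetry on fans, order preservation and non-unilateral manipulability.
\end{proposition}

\begin{proof}
With probability $|C|/m$ the first user is in $C$, and then $A_m\subset\bigcup_{j\in C}L^j$. This gives the first axiom. The second holds because the index adds up to the number of users. If $F_i\subset F_{i'}$, then $i\in A_m$ implies $i'\in A_m$, which gives the third and the fourth. The last holds because only fan sets matter.
\end{proof}

When fan sets are well separated, few users are needed to find the winner. For $P\in\cP^1$, let $\tau$ be the first $\ell$ such that $|A_\ell|=1$.

\begin{lemma}\label{time}
If $P\in\cP^d$ with $d\ge1$, then $\E\tau\le\frac{2m}{d}\log_2n$ and $\Pr(\tau>q)\le n\,e^{-qd/(2m)}$ for each positive integer $q$.
\end{lemma}

\begin{proof}
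Let $Y_\ell=|A_\ell|-1$. Condition on the first $\ell$ users, and suppose $Y_\ell>0$. Let $i^*$ have the most fans in $A_\ell$. For any other $i\in A_\ell$, we have $|F_{i^*}\setminus F_i|\ge d/2$. None of these users has been called, as $i$ and $i^*$ share their first $\ell$ digits. If one of them comes next, $i$ is eliminated. Hence the conditional expectation of $Y_\ell-Y_{\ell+1}$ is at least $Y_\ell\, d/(2m)$.

It follows that $\E Y_q\le n(1-d/(2m))^q$ for $q\le m$. As $\tau\le m$, this yields the second claim.

For the first, let $H(y)=1+\frac12+\dots+\frac1y$ and $H(0)=0$. If $Y_\ell>0$, then $H(Y_\ell)-H(Y_{\ell+1})\ge (Y_\ell-Y_{\ell+1})/Y_\ell$. Taking expectations and adding over $\ell$,
\[
H(n-1)\ge\frac d{2m}\sum_{\ell=0}^{m-1}\Pr(\tau>\ell)=\frac{d}{2m}\E\tau .
\]
Finally, $H(n-1)\le\log_2n$ because $1/y\le\log_2(1+1/y)$ for $y\ge1$.
\end{proof}

\section{Axiomatic characterization}

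Let $P=(N,M,t)$ and $P'=(N',M,t')$ have the same users. Let $B\subset N\cap N'$ be a set of artists, the \textit{bystanders}, whose rows are the same in both problems. We say that $P'$ is a \textbf{repackaging} of $P$ by the label $N\setminus B$ if, for each $i'\in N'\setminus B$, there is $i\in N\setminus B$ with $F_{i'}(P')\subset F_i(P)$. The \textbf{gain} of the label is
\[
x_{N'\setminus B}(P')-x_{N\setminus B}(P)=x_B(P)-x_B(P').
\]
Shortening songs, releasing them under several names and withdrawing part of a catalog are all instances. The first axiom says that none of them is profitable. Formally,

\medskip
\textbf{Catalog-proofness.} For each pair $P,P'\in\cP^1$ such that $P'$ is a repackaging of $P$ by some label, the gain of that label is at most $0$.
\medskip

The second axiom says that the reward of an artist is exactly accounted for by what each user adds to it. It is only required when no user is needed to tell two artists apart. Formally,

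\medskip
\textbf{Marginal additivity.} For each $P\in\cP^2$ with $m\ge2$,
\[
R(P)=\sum_{j\in M}\left[R(P)-R(P^{-j})\right].
\]

Any index with additive rewards, such as the Shapley or the user-centric index, satisfies this axiom. In terms of shares, it reads
\begin{equation}\label{avg}
x(P)=\frac1m\sum_{j\in M}x(P^{-j}).
\end{equation}
Thus, losing the record of a randomly chosen user favors nobody on average.

We first collect the consequences of catalog-proofness. A \textit{cover} of $M$ is a family of distinct subsets of $M$ whose union is $M$. The covers are precisely the families of fan sets of problems in $\cP^1$.

\begin{lemma}\label{cover}
Let $I$ be catalog-proof. On $\cP^1$, the share of an artist depends only on her fan set $F$ and on the cover $\cF$ formed by all fan sets. Denote it by $x(F,\cF)$. For covers of the same set $M$, the following statements hold.
\begin{enumerate}
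\item[(a)] If $F\in\cF\cap\cF'$ and each member of $\cF'\setminus\{F\}$ is contained in a member of $\cF\setminus\{F\}$, then $x(F,\cF)\le x(F,\cF')$.
\item[(b)] If $F\in\cF$, $F\subset G\subset M$ and $G\notin\cF\setminus\{F\}$, then $x(F,\cF)\le x(G,(\cF\setminus\{F\})\cup\{G\})$.
\item[(c)] If $F\in\cF$ is strictly contained in two members of $\cF$, or in a member with at least $|F|+2$ elements, then $x(F,\cF)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change the name or the row of one artist, keeping her fan set. Applying the axiom in both directions, with any other artist as the only bystander, shows that the share of that other artist is unchanged. Shares add up to $1$, so her own share is unchanged too. Any two problems in $\cP^1$ with the same cover are linked by such steps, passing through unused names if necessary. This proves the first claim.

Statement (a) is the axiom with a single bystander. By (a), replacing $G$ with $F$ weakly raises every other share, which gives (b).

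For (c), suppose first that $F$ is strictly contained in distinct $G_1,G_2\in\cF$. Then $\cF^-=\cF\setminus\{F\}$ is a cover. For each $G\in\cF^-$, one of $G_1,G_2$ differs from $G$, so (a) gives $x(G,\cF^-)\le x(G,\cF)$. Adding over $G$ yields $1\le1-x(F,\cF)$.

Suppose now that $F\subset G\in\cF$ and $|G|\ge|F|+2$. Take $G'$ strictly between $F$ and $G$. By (a) and the previous case, $x(F,\cF)\le x(F,\cF\cup\{G'\})=0$.
\end{proof}

The next result explains why the two axioms take the form they do.

\begin{proposition}\label{imposs}
No index makes every repackaging within $\cP$ unprofitable. No additive index is catalog-proof.
\end{proposition}

\begin{proof}
Let $P$ have one user, who streams three artists once each. For two of these artists, $i$ and $i'$, let $Q$ be the problem without the third. Then $P$ is a repackaging of $Q$ with bystander $i$, and also with bystander $i'$. If neither is profitable, $x_i(P)+x_{i'}(P)\ge1$. Adding over the three pairs gives $2\ge3$.

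Now let $I$ be additive and catalog-proof, and let $Q$ be as above. Add two users who stream only $i$. By Lemma \ref{cover}(c), the index of $i'$ in the larger problem is $0$. By additivity, $I_{i'}(Q)=0$. Likewise $I_i(Q)=0$, which contradicts $I(Q)\ne0$.
\end{proof}

\begin{theorem}\label{char}
An index satisfies catalog-proofness and marginal additivity if and only if its rewards coincide with the random-priority index on $\cP^1$.
\end{theorem}

\begin{proof}
Both axioms involve only rewards on $\cP^1$, so for the ``if'' part it suffices to consider $RP$. Let $P'\in\cP^1$ be a repackaging of $P\in\cP^1$, and fix an order of the users. Passing to a subset of a fan set cannot raise its word. Hence a bystander who wins at $P$ also wins at $P'$. Averaging over orders gives \textit{catalog-proofness}.

If $P\in\cP^2$ and $j$ is the last user, then $A_{m-1}$ is a singleton, namely the winner of $P^{-j}$ under the induced order. Conditioning on the last user gives (\ref{avg}), that is, \textit{marginal additivity}.

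Conversely, let $I$ satisfy both axioms.

\medskip
\textit{Step 1. If $F,G\in\cF$ and $F\subsetneq G$, then $x(F,\cF)=0$.}

By Lemma \ref{cover}(c), we may assume $|G|=|F|+1$. Let
\[
\cF'=\{F,G\}\cup\{\{j\}:j\in M\setminus G\}.
\]
By Lemma \ref{cover}(a), it suffices to show that $x(F,\cF')=0$. If $F=\varnothing$ and $G\ne M$, this follows from Lemma \ref{cover}(c).

Otherwise, take a new user $j'$ and add her to $G$ only. The resulting cover $\cF''$ of $M\cup\{j'\}$ is $2$-separated, and $x(F,\cF'')=0$ by Lemma \ref{cover}(c). By (\ref{avg}), this share is an average of non-negative terms. The term for $j'$ is $x(F,\cF')$, which therefore vanishes.

\medskip
\textit{Step 2. If $F,G\in\cF$ and $F\subsetneq G$, deleting $F$ changes no other share.}

The family $\cF\setminus\{F\}$ is a cover. By Lemma \ref{cover}(a), no other share falls. By Step 1, the other shares already added up to $1$.

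\medskip
\textit{Step 3. $R=RP$ on $\cP^1$.}

We use induction on $n+m$. The case $n=1$ is trivial, so let $n\ge2$. Suppose one fan set is contained in another. Steps 1 and 2 apply to both $I$ and $RP$, and they reduce the claim to a problem with $n-1$ artists.

Otherwise, for any two artists, each has a fan the other lacks. Then $P\in\cP^2$ and $m\ge2$. Both indices satisfy (\ref{avg}), which reduces the claim to problems in $\cP^1$ with $m-1$ users.
\end{proof}

Neither axiom can be dropped from Theorem \ref{char}, as the appendix shows.

\section{The price of catalog-proofness}

The random-priority index favors popular artists, and it lets a user move more money than she pays. One might hope to avoid these features by giving up marginal additivity. We now show that catalog-proofness alone forces both.

\subsection{Superstars}

By the \textit{independent platform} with reaches $(p_i)_i$, where $0<p_i<1$, we mean the following random problem. Each of $m$ users streams each artist $i$ once with probability $p_i$, and otherwise not at all, independently across pairs. Users left with an empty list stream one residual artist once. For fixed reaches, this problem is in $\cP^2$ with probability tending to $1$ as $m\to\infty$. Our upper bound covers these platforms and many other random problems.

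\begin{theorem}\label{star}
Let $s$ and $r$ be positive integers.
\begin{enumerate}
\item[(a)] Let $P$ be a random problem with a fixed set of users $M$, whose artists include $0,1,\dots,s$. Suppose that the events $\{j\in F_i\}$, for $j\in M$ and $0\le i\le s$, are independent. Suppose also that for each user $j$ there is $p_j\in[0,1]$ with
\[
\Pr(j\in F_0)\le p_j^{\,r}\qquad\text{and}\qquad\Pr(j\in F_i)\ge p_j\quad(i=1,\dots,s).
\]
The remaining artists and all positive stream counts are arbitrary. Then every catalog-proof index satisfies
\[
\E\left[x_0(P)\,\mathbf 1\{P\in\cP^2\}\right]\le\binom{s+r}{r}^{-1}.
\]
\item[(b)] On the independent platform in which artist $0$ has reach $p^r$ and artists $1,\dots,s$ have reach $p$, the random-priority index satisfies
\[
\liminf_{m\to\infty}\E\,x_0(P)\ge p^r\binom{s+r}{r}^{-1}.
\]
\end{enumerate}
\end{theorem}

The idea behind (a) is to view the fans of artist $0$ as the common fans of $r$ imaginary stars. Any other group of $r$ stars, real or imaginary, includes a real one, who can aim a pseudonym at the common fans of the group. Artist $0$ is then hidden among $\binom{s+r}{r}$ statistically identical artists.

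\medskip
\begin{proof}
(a) On an enlarged probability space, we construct independent random sets $G_1,\dots,G_{s+r}$, each containing each user $j$ independently with probability $p_j$, such that
\[
G_i\subset F_i\quad(i=1,\dots,s)\qquad\text{and}\qquad F_0\subset G_{s+1}\cap\dots\cap G_{s+r}.
\]
For $i\le s$, obtain $G_i$ by deleting users from $F_i$ independently. Next, add users to $F_0$ independently, to get a set $\widetilde F$ that contains each $j$ with probability $p_j^r$. Finally, draw $(G_{s+1},\dots,G_{s+r})$ from its intended distribution, conditional on the intersection being $\widetilde F$. All these steps use fresh randomness.

For each $S\subset\{1,\dots,s+r\}$ with $|S|=r$, let $G_S=\bigcap_{i\in S}G_i$. Let $\cG$ be the cover formed by the distinct sets $G_S$ and by the singletons $\{j\}$ of users who belong to no $G_S$. Define
\[
y_S=\begin{cases}x(G_S,\cG)&\text{if }G_S\ne G_{S'}\text{ for all }S'\ne S,\\0&\text{otherwise.}\end{cases}
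\]
Then $\sum_Sy_S\le1$. Permuting $G_1,\dots,G_{s+r}$ preserves their joint distribution, leaves $\cG$ unchanged, and permutes the $y_S$ accordingly. Hence all the $y_S$ have the same expectation, which is at most $\binom{s+r}r^{-1}$.

Let $S_0=\{s+1,\dots,s+r\}$. It remains to show that $x_0(P)\le y_{S_0}$ whenever $P\in\cP^2$. If $F_0$ is contained in the fan set of another artist, then $x_0(P)=0$ by Lemma \ref{cover}(c).

Suppose it is not. Then neither is $G_{S_0}$, which contains $F_0$. On the other hand, each $S\neq S_0$ has an element $i\le s$, and so $G_S\subset F_i$. Thus $G_{S_0}\ne G_S$ for all $S\ne S_0$, and $y_{S_0}=x(G_{S_0},\cG)$.

Let $\cF$ be the cover of $P$, and let $\cF_1=(\cF\setminus\{F_0\})\cup\{G_{S_0}\}$. A user who belongs to no $G_S$ is not in $F_0$, so she is a fan of another artist. Therefore each member of $\cG\setminus\{G_{S_0}\}$ is contained in a member of $\cF\setminus\{F_0\}=\cF_1\setminus\{G_{S_0}\}$. By Lemma \ref{cover}(b) and then Lemma \ref{cover}(a),
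\[
x_0(P)=x(F_0,\cF)\le x(G_{S_0},\cF_1)\le x(G_{S_0},\cG)=y_{S_0}.
\]

(b) Users are independent and identically distributed, so we may fix their order and regard them as the first $m$ terms of an infinite sequence. Let $\theta_i$ be the position of the first user who is not a fan of $i$, and let $\theta=\max_{1\le i\le s}\theta_i$. If $\theta<\theta_0$ and $\theta\le m$, the word of artist $0$ is larger than that of each star. It is also larger than that of the residual artist, because the first user streams artist $0$. Hence the lower limit is at least $\Pr(\theta<\theta_0)$.

Let $a=\ln(1/p)$. We may write $\theta_i=\lceil X_i/a\rceil$, where the $X_i$ are independent exponential variables, with rate $r$ for $i=0$ and rate $1$ otherwise. Let $X=\max_{1\le i\le s}X_i$. Then
\[
\Pr(\theta<\theta_0)\ge\Pr(X_0>X+a)=p^r\Pr(X_0>X).
\]
Now $X_0$ is distributed as the minimum of $r$ further exponential variables with rate $1$. So $\Pr(X_0>X)$ is the probability that $r$ given variables are the largest among $s+r$, which is $\binom{s+r}r^{-1}$.
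\end{proof}

As a consequence, artists who account for almost all listening may have to be paid almost nothing.

\begin{corollary}\label{tail}
Consider the independent platform with $s$ stars of reach $1/2$ and $\lfloor s^{3/2}\rfloor$ niche artists of reach $1/4$. Let $m\to\infty$ and then $s\to\infty$. The expected total share of the niche artists tends to $1$ under the pro-rata, user-centric and Shapley indices. Its upper limit is $0$ under every catalog-proof index.
\end{corollary}

\begin{proof}
By the law of large numbers, the fraction of niche artists in the list of a user tends to $1$ in probability, and so does their fraction of all streams. This gives the first claim. By Theorem \ref{star}(a) with $r=2$, under a catalog-proof index their expected total share is at most $2s^{-1/2}+\Pr(P\notin\cP^2)$.
\end{proof}

\subsection{Click fraud}

Let $\cP(n,m,d)$ be the class of $d$-separated problems with at most $n$ artists and exactly $m$ users. Given an index, we measure its two vulnerabilities within this class:
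\begin{itemize}
\item $\Lambda$ is the supremum of $R_S(P')-R_S(P)$, over sets of artists $S$ and problems $P,P'\in\cP(n,m,d)$ that differ only in the streams of one user.
\item $\Gamma$ is the supremum of the gain, over repackagings with $P,P'\in\cP(n,m,d)$.
\end{itemize}
Thus, $\Lambda$ is a number of subscriptions, whereas $\Gamma\in[0,1]$ is a fraction of total revenue. Manipulations that leave the class are not counted, as if the platform detected and banned all near-duplicate artists.

\begin{theorem}\label{fraud}
Let $n\ge2$, $d\ge1$ and $m\ge65d$, and let $\lambda=\min\{d,\log_2n\}$.
\begin{enumerate}
\item[(a)] Every index satisfies $\displaystyle \Lambda\ge\frac{m}{130d}\left[(1-\Gamma)\lambda-112\right]$.
\item[(b)] Every catalog-proof index satisfies $\displaystyle\Lambda\ge\frac{m\lambda}{600d}$.
\item[(c)] The random-priority index satisfies $\displaystyle\Lambda\le\frac{4m\lambda}{d}$.
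\end{enumerate}
\end{theorem}

For (a), we take as fan sets a translate of an error-correcting code. They are far apart, and yet each set that is not nearly full lies within many that are. To deter repackaging, the index must pay the nearly full ones. But which artists these are depends on the translate, and the users determine the translate.

\medskip
\begin{proof}
(a) The claim is trivial if $\lambda\le112$. Otherwise, let $k$ be the largest multiple of $8$ not exceeding $\lambda$. Then $k\ge112$ and $k>\lambda-8$. Vectors in $\{0,1\}^k$ are added modulo $2$, and $e_\ell$ denotes the $\ell$-th unit vector.

\medskip
\textit{Step 1. A family of problems.}

We use the Gilbert--Varshamov argument (e.g., MacWilliams and Sloane, 1977). At most $2^{hk}$ vectors have $k/64$ or fewer ones, where $h<0.117$ is the binary entropy of $1/64$. A given non-zero vector lies in the kernel of a uniformly random $\frac k8\times k$ binary matrix with probability $2^{-k/8}$. As $h<1/8$, there is a subspace $\cC\subset\{0,1\}^k$ of dimension at least $7k/8$ whose non-zero vectors have more than $k/64$ ones. If a coordinate vanishes on all of $\cC$, replace it with a copy of one that does not. This preserves both properties, so we may assume that each coordinate takes both values on $\cC$.

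Let $b=\lceil64d/k\rceil$. As $k\le d$, we have $kb\le65d\le m$. Form $k$ disjoint blocks of $b$ users. For each $z\in\{0,1\}^k$, let $P_z$ be the following problem with set of artists $\cC$. A user in block $\ell$ streams artist $c$ once if $(c+z)_\ell=1$, and otherwise not at all. The remaining users stream every artist once.

All lists are non-empty, $|\cC|\le2^k\le n$, and any two fan sets differ in at least $kb/64\ge d$ users. Hence $P_z\in\cP(n,m,d)$.

Call artist $c$ \textit{large} at $z$ if $c+z$ has fewer than $k/4$ zeros, and \textit{small} otherwise.

\medskip
\textit{Step 2. At each $z$, the fan set of each small artist is contained in those of at least $2^{k/8}-1$ large artists.}

Let $c$ be small, and let $Z$ be the set of zeros of $c+z$. The vectors of $\cC$ that vanish outside $Z$ form a subspace $D$ with $\dim D\ge|Z|-k/8\ge k/8$. Choose $J\subset Z$ with $|J|=\dim D$ such that restriction to $J$ is a bijection from $D$ onto $\{0,1\}^J$.

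At least $2^{k/8}-1$ vectors $w\in D$ have fewer than $k/8$ zeros in $J$. For each of them, the zeros of $c+w+z$ are the zeros of $w$ in $Z$. There are fewer than $k/8+|Z\setminus J|\le k/4$ of these. Thus $c+w$ is large, and her fan set contains that of $c$.

\medskip
\textit{Step 3. At each $z$, the total share $\sigma$ of the small artists is at most $\Gamma+\frac1{k-1}$.}

We may assume that some artist is small. Assign the large artists to $k$ labels, independently and uniformly at random. By Step 2, the probability that some small artist's fan set is contained in no fan set of some label is at most
\[
2^k\,k\,\exp\left(-\frac{2^{k/8}-1}{k}\right),
\]
which is less than $1$ for $k\ge112$. Fix an assignment for which this does not happen.

Let $Q$ be obtained from $P_z$ by deleting the small artists. By Step 2 no list becomes empty, so $Q\in\cP(n,m,d)$. For each of the $k$ labels $K$, the problem $P_z$ is a repackaging of $Q$ by $K$, in which $K$ adds all the small artists as pseudonyms. Hence
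\[
x_K(P_z)+\sigma-x_K(Q)\le\Gamma .
\]
Adding over labels gives $(1-\sigma)+k\sigma-1\le k\Gamma$. As $\Gamma\le1$, the claim follows.

\medskip
\textit{Step 4. Averaging over translates.}

Define a probability distribution on $\{0,1\}^k$ by
\[
\mu(w)=2^{-k}\sum_{c\in\cC}x_c(P_{w+c}).
\]
It is the distribution of $c+z$ when $z$ is uniform and $c$ is drawn according to $x(P_z)$. Let $V$ be the sum of $|\mu(w)-\mu(w')|$ over all edges of the cube, that is, over unordered pairs that differ in one coordinate. We bound $V$ from both sides.

To pass from $P_z$ to $P_{z+e_\ell}$, replace the list of each user in block $\ell$ with its complement, one user at a time. A list and its complement distinguish the same pairs of artists, so every intermediate problem is in $\cP(n,m,d)$. Each step moves a total share of at most $\Lambda/m$. Therefore
\[
\sum_w|\mu(w)-\mu(w+e_\ell)|\le2^{-k}\sum_z\sum_{c\in\cC}|x_c(P_z)-x_c(P_{z+e_\ell})|\le\frac{2b\Lambda}m .
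\]
Adding over $\ell$ counts each edge twice, and so
\begin{equation}\label{upper}
V\le\frac{kb\Lambda}{m}\le\frac{65d\Lambda}{m}.
\end{equation}

Let $\mu_a$ be the total mass of the vectors with exactly $a$ zeros. By Step 3, $\sum_{a<k/4}\mu_a\ge1-\Gamma-\frac1{k-1}$. Choose an integer $a^*\in[k/4,k/2]$ with $\mu_{a^*}\le4/k$. A vector with $a$ zeros has $k-a$ neighbors with $a+1$ zeros, and a vector with $a+1$ zeros has $a+1$ neighbors with $a$ zeros. Hence
\begin{align*}
V&\ge\sum_{a<a^*}\left[(k-a)\mu_a-(a+1)\mu_{a+1}\right]
=\sum_{a<a^*}(k-2a)\mu_a-a^*\mu_{a^*}\\
&\ge\frac k2\left(1-\Gamma-\frac1{k-1}\right)-2\ \ge\ \frac{(1-\Gamma)k}2-3 .
\end{align*}
With (\ref{upper}) and $k>\lambda-8$, this gives $130d\Lambda/m\ge(1-\Gamma)\lambda-14$, which implies (a).

\medskip
(b) Take two artists and disjoint sets $D_1,D_2$ of $2d$ users each. Start from $F_1=M$ and $F_2=M\setminus D_2$. Let the users in $D_1$ drop artist $1$, one at a time. Then let the users in $D_2$ add artist $2$, one at a time. All these problems are $d$-separated. By Lemma \ref{cover}(c), the reward of artist $2$ goes from $0$ to $m$. As there are $4d$ steps, $d\Lambda/m\ge1/4$. By (a) with $\Gamma=0$,
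\[
\lambda\le130\,\frac{d\Lambda}{m}+112\le578\,\frac{d\Lambda}m .
\]

(c) If $\lambda=d$, the trivial bound $\Lambda\le m$ suffices. Otherwise $\lambda=\log_2n$ and $d\ge2$. Let $P,P'\in\cP(n,m,d)$ differ only in user $j$. Draw a uniform order of $M\setminus\{j\}$, and insert $j$ in one of the $m$ positions uniformly at random. Let $\tau$ refer to $P^{-j}$, which is $(d-1)$-separated. If at least $\tau$ users precede $j$, then $P$ and $P'$ have the same winner. So the winners differ with probability at most $\E\tau/m$. By Lemma \ref{time}, for each $S\subset N$,
\[
R_S(P')-R_S(P)\le\E\tau\le\frac{2(m-1)}{d-1}\log_2n\le\frac{4m\lambda}d .
\]
\end{proof}

Ghosh et al. (2025) call a rule \textit{bribery-proof} if changing the streams of some users raises the reward of no set of artists by more than their subscriptions. Such a rule has $\Lambda\le1$. Taking $m=65d$ and $d\ge\log_2n$ in Theorem \ref{fraud}(a) yields the following.

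\begin{corollary}\label{bribe}
Let $\varepsilon>0$. Under any bribery-proof index, there is a repackaging that gains a fraction at least $1-\varepsilon$ of total revenue, although any two fan sets, both before and after, differ in at least $1/65$ of all users.
\end{corollary}

The indices $RP^q$ offer intermediate options, with a guarantee against fraud that needs no separation.

\begin{proposition}\label{jury}
Under $RP^q$, changing the streams of one user changes the reward of any set of artists by at most $q$. The gain from any repackaging of a problem in $\cP(n,m,d)$, with $d\geq1$, is at most $n\,e^{-qd/(2m)}$.
\end{proposition}

\begin{proof}
A user is among the first $q$ with probability at most $q/m$, which gives the first claim. If $\tau\le q$ and the winner is a bystander, she remains the only survivor after the repackaging. Hence bystanders lose at most $\Pr(\tau>q)$ in total, and Lemma \ref{time} applies.
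\end{proof}

Thus, $q=\lceil\frac{2m}d\ln\frac n\varepsilon\rceil$ ensures $\Gamma\le\varepsilon$. For fixed $\varepsilon\in(0,1)$, large $n$ and $\log_2 n\le d\le m/65$, Theorem \ref{fraud}(a) shows that no index does so with $\Lambda$ of a smaller order.

\section{Placing the random-priority index in the literature}

Table 1 compares the four indices. Its last column follows from Propositions \ref{basic} and \ref{imposs}, Theorem \ref{char}, and the two-artist argument in the proof of Theorem \ref{fraud}(b). That argument shows that no catalog-proof index is click-fraud-proof.\footnote{For the first seven rows of the other columns, see Berganti\~{n}os and Moreno-Ternero (2024). The last row follows from Proposition \ref{imposs}. Pro-rata violates (\ref{avg}) when two users stream different artists a different number of times.}

\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
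 & Pro-rata & User-centric & Shapley & $RP$\\ \hline
Additivity & Yes & Yes & Yes & No\\ \hline
Reasonable lower bound & No & Yes & Yes & Yes\\ \hline
Equal global impact of users & No & Yes & Yes & Yes\\ \hline
Symmetry on fans & No & No & Yes & Yes\\ \hline
Order preservation & Yes & Yes & Yes & Yes\\ \hline
Non-unilateral manipulability & No & No & Yes & Yes\\ \hline
Click-fraud-proofness & No & Yes & Yes & No\\ \hline
Marginal additivity & No & Yes & Yes & Yes\\ \hline
Catalog-proofness & No & No & No & Yes\\ \hline
\end{tabular}

\medskip
Table 1. The four indices compared
\end{center}

The closest work treats the two manipulations separately. Berganti\~{n}os and Moreno-Ternero (2024, 2026) characterize the Shapley index with non-unilateral manipulability, an axiom that keeps the set of artists fixed. The first step of our Lemma \ref{cover} parallels an argument in the later paper. Gon\c{c}alves-Dosantos et al. (2024) characterize the user-centric index with additivity and an axiom against reallocating streams. Ghosh et al. (2025) introduce Sybil-proofness, which also holds the total streams of each user fixed, and they exhibit rules that are both Sybil-proof and bribery-proof. Corollary \ref{bribe} shows that, when all revenue is paid out, this compatibility fails completely once stream counts can change too. Proposition \ref{imposs} excludes all decomposable indices, which Berganti\~{n}os and Moreno-Ternero (2026) describe as the most general family studied so far.

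Replication has also been studied in data markets. The first part of Proposition \ref{imposs} is a counterpart of the conflict between budget balance and robustness to replication noted by Agarwal et al. (2019). Their response, and that of Han et al. (2020), is to give up budget balance. Burnat and Davidson (2026) cluster duplicates using evidence on similarity or provenance, and obtain exact immunity against manipulations that preserve the clusters. Berriaud et al. (2026) limit the effect of approximate clones in a metric space. We keep budget balance, use only streaming data, and allow pseudonyms that are far from the original.

Existing axiomatizations of random priority, such as Basteck (2025), concern the assignment of objects and the preferences of those who choose. Theorem \ref{char} rests instead on the incentives of those who are chosen. Catalog-proofness combines features of regularity in stochastic choice (e.g., Tversky, 1972) and of independence of clones (Tideman, 1987).

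Finally, Theorem \ref{star} derives from incentives alone a concentration of rewards reminiscent of Rosen (1981). Writing a sparse random set as an intersection of denser ones is a classical device. For integer $r$, it yields the inequality $\Pr_{p^r}(A)\le\Pr_p(A)^r$ for increasing events $A$ (see Grimmett, 1999). The logarithm in Theorem \ref{fraud} resembles the lower bounds of Epasto et al. (2020) on the smoothness of approximate maximizers, although our indices are not asked to maximize anything. We are not aware of earlier bounds of either kind for revenue sharing.

\section{Discussion}

Two examples illustrate what a platform obtains from catalog-proofness and what it gives up.

\begin{example}
There are $100$ users. Of them, $30$ stream only artist $1$, $10$ stream only artist $2$, and $60$ stream both. All positive entries are $1$. Artist $2$ then cuts a song in two and releases one half under a pseudonym, which the $60$ common fans stream. Her total reward changes as follows.
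\[
\begin{tabular}{lcccc}
 & Pro-rata & User-centric & Shapley & $RP$\\
Before & 43.75 & 40 & 40 & 25\\
After & 59.09 & 50 & 50 & 25
\end{tabular}
\]
Only the random-priority index is unaffected. It also pays the less popular artist least to begin with.
\end{example}

\begin{example}
On an independent platform with many users, $1000$ stars have reach $1/20$ and one niche artist has reach $1/400$. The Shapley index gives her about $50$ millionths of the revenue. By Theorem \ref{star}, no catalog-proof index gives her more than about $2$ millionths in expectation.
\end{example}

A platform that finds the second outcome unacceptable cannot deter all repackaging by its choice of index. It must also limit the manipulation itself, for instance by verifying who is behind each name.

Our results have limits. The lower bounds use labels that may own many artists and can choose which fans a pseudonym reaches. We do not claim them for weaker manipulators. The constants in Theorem \ref{fraud} are not optimized, so that result identifies an order of magnitude and is not a calibration for existing platforms. Lastly, for a non-integer $r>1$, Theorem \ref{star} only gives the bound for $\lfloor r\rfloor$. Whether the exponent $r$ itself is forced remains open.

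\section*{Appendix}

\subsection*{Independence of the axioms in Theorem \ref{char}}

The Shapley index satisfies marginal additivity. By Proposition \ref{imposs}, it is not catalog-proof.

Fix an order of all potential users, and let $I^1$ divide the revenue equally within $A_m$ for the induced order of $M$. The first paragraph of the proof of Theorem \ref{char} shows that $I^1$ is catalog-proof. With two users who stream different artists, it gives shares $1$ and $0$, whereas (\ref{avg}) would give $1/2$ to each. Thus, it violates marginal additivity.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agarwal, A., Dahleh, M., Sarkar, T. (2019). A marketplace for data: An algorithmic solution. \textit{ACM Conference on Economics and Computation}. arXiv:1805.08125.
\item Aziz, H., Bogomolnaia, A., Moulin, H. (2017). Fair mixing: The case of dichotomous preferences. arXiv:1712.02542.
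\item Aziz, H., Brandt, F., Brill, M. (2013). The computational complexity of random serial dictatorship. \textit{Economics Letters} 121, 341--345.
\item Basteck, C. (2025). An axiomatization of the random priority rule. arXiv:2506.17997.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D. (2023). Revenue sharing at music streaming platforms. arXiv:2310.11861.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D. (2024). The Shapley index for music streaming platforms. arXiv:2411.07166.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D. (2026). Monotonicity in streaming problems. arXiv:2610.25167.
\item Berriaud, D., Wangsutthitham, S., Wattenhofer, R. (2026). Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024.
\item Bogomolnaia, A., Moulin, H., Stong, R. (2005). Collective choice under dichotomous preferences. \textit{Journal of Economic Theory} 122, 165--184.
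\item Burnat, F.A.D., Davidson, B.I. (2026). Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663.
\item Epasto, A., Mahdian, M., Mirrokni, V., Zampetakis, M. (2020). Optimal approximation--smoothness tradeoffs for soft-max functions. \textit{Advances in Neural Information Processing Systems} 33.
\item Ghosh, A., Neoh, T.Y., Teh, N., Tyrovolas, G. (2025). Fraud-proof revenue division on subscription platforms. arXiv:2511.04465.
\item Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'{a}nchez-Soriano, J. (2024). Measures of relevance to the success of streaming platforms. arXiv:2403.08421.
\item Grimmett, G. (1999). \textit{Percolation}, 2nd edition. Springer.
\item Han, D., Wooldridge, M., Rogers, A., Ohrimenko, O., Tschiatschek, S. (2020). Replication-robust payoff-allocation for machine learning data markets. arXiv:2006.14583.
\item MacWilliams, F.J., Sloane, N.J.A. (1977). \textit{The Theory of Error-Correcting Codes}. North-Holland.
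\item Meyn, J., Kandziora, M., Albers, S., Clement, M. (2023). Consequences of platforms' remuneration models for digital content: Initial evidence and a research agenda for streaming services. \textit{Journal of the Academy of Marketing Science} 51, 114--131.
\item Rosen, S. (1981). The economics of superstars. \textit{American Economic Review} 71, 845--858.
\item Tideman, T.N. (1987). Independence of clones as a criterion for voting rules. \textit{Social Choice and Welfare} 4, 185--206.
\item Tversky, A. (1972). Elimination by aspects: A theory of choice. \textit{Psychological Review} 79, 281--299.
\end{list}

\end{document}
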